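# Epsilon-Net Estimators in Misspecified Regression over Convex Classes: A Lower Bound for Every Fixed Internal Sieve and a Threshold at Entropy Exponent One

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider regression with a bounded outcome, a known design distribution, and a convex, uniformly bounded parameter space $\Psi$ whose $L_2$-entropy is $O(\epsilon^{-\gamma})$. The regression function need not belong to $\Psi$. Van der Laan and Dudoit (2003) proposed minimizing the empirical risk over $\epsilon$-nets of $\Psi$ and selecting the net by cross-validation. For quadratic losses they gave the rate $n^{-2/(2+\gamma)}$. We show that, for squared error loss and in the worst case over distributions, estimators of this type achieve this rate on every such space if and only if $\gamma<1$.

For each $\gamma>1$ we construct a space on which empirical risk minimization over any data-independent subset of $\Psi$, with any data-independent penalty, has worst-case excess risk at least of order $(n\log n)^{-1/(1+\gamma)}$. The bound persists for the best convex combination of up to $\exp\{cn(n\log n)^{-1/(1+\gamma)}\}$ such estimators. It is sharp, including the logarithm. For $\gamma=1$ we obtain the lower bound $n^{-5/9}$, which we do not know to be sharp. For every $\gamma<2$, the rate $n^{-2/(2+\gamma)}$ can still be achieved by evaluating the loss at functions outside $\Psi$.

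## 1 Introduction

### 1.1 The estimation problem.

Let $O_1,\ldots,O_n$ be i.i.d. copies of $O=(X,Y)\sim P_0$, with empirical distribution $P_n$. The model $\mathcal M(Q)$ consists of all distributions under which $|Y|\le1$ and $X$ has a given law $Q$. Let $\Psi$ be a set of measurable functions of $X$ with values in $[-1,1]$. Let $N(\epsilon)$ be its covering number for the $L_2(Q)$-norm $\|\cdot\|$, and suppose that $\log N(\epsilon)=O(\epsilon^{-\gamma})$.

Given a loss function $L(O,\psi)$, the parameter of interest $\psi_0$ minimizes the risk over the closure of $\Psi$. A candidate $\psi$ is judged by its excess risk
$$d(\psi,\psi_0)\equiv\int L(O,\psi)-L(O,\psi_0)\,dP_0(O).$$

The $\epsilon$-net estimator of van der Laan and Dudoit (2003) minimizes the empirical risk over an $\epsilon$-net contained in $\Psi$. Their adaptive estimator uses cross-validation to choose among nets of different subspaces and resolutions. Let $B_0(\epsilon)$ be the smallest excess risk on the net. Their Theorems 5 and 6 give bounds of order
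$$B_0(\epsilon)+\frac{\log N(\epsilon)}n\qquad\text{and}\qquad B_0(\epsilon)+\sqrt{\frac{\log N(\epsilon)}n}$$
for quadratic and general losses, respectively. Here "quadratic" means that the variance of the excess loss is at most a constant times its mean. In their Section 14.3 they take $B_0(\epsilon)$ of order $\epsilon^2$ and $\epsilon$, respectively, which yields the rates $n^{-2/(2+\gamma)}$ and $n^{-1/(2+\gamma)}$.

Squared error loss on a convex $\Psi$ is quadratic for every $P_0\in\mathcal M(Q)$. The bound $B_0(\epsilon)\le\epsilon^2$ holds when $\Psi$ contains the regression function, but otherwise $B_0(\epsilon)$ can be of order $\epsilon$. This observation alone does not limit the estimator. One could use a finer net, place its points more carefully, add a penalty, or let cross-validation search over many such choices. We ask how much these devices can achieve.

### 1.2 Overview of results.

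The table concerns squared error loss, in the worst case over convex $\Psi$ and $P_0\in\mathcal M(Q)$. The sieve and the penalty may depend on $n$, $Q$ and $\Psi$, but not on the data.

| Entropy exponent | Best sieve inside $\Psi$, with the best penalty | Achieved by a clipped net |
|---|---|---|
| $0<\gamma<1$ | $O(n^{-2/(2+\gamma)})$ | $O(n^{-2/(2+\gamma)})$ |
| $\gamma=1$ | between $n^{-5/9}$ and $n^{-1/2}$ | $O(n^{-2/3})$ |
| $1<\gamma<2$ | exact order $(n\log n)^{-1/(1+\gamma)}$ | $O(n^{-2/(2+\gamma)})$ |
| $\gamma\ge2$ | exact order $(n\log n)^{-1/(1+\gamma)}$ | $O(n^{-1/\gamma})$, times $\log n$ if $\gamma=2$ |

Thus the exponent of the best sieve falls from $2/3$ to $1/2$ as $\gamma$ passes through one.

Section 3 proves the lower bounds, which are our main result. Section 4 proves the upper bounds for $\gamma<1$ and $\gamma>1$. The latter holds for every Lipschitz loss, without convexity. For such losses it improves the rate $n^{-1/(2+\gamma)}$ as far as is possible in general. Section 5 treats the clipped net, and Section 6 treats cross-validation.

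### 1.3 Relation to the literature.

The closest earlier work is Rakhlin, Sridharan and Tsybakov (2017). They obtain the rates in the last column under a bound on the *empirical* entropy that is uniform over samples. In their Section 6 they explain why aggregating the points of a net, which is successful in correctly specified models (Yang and Barron, 1999), loses accuracy under misspecification. This leads to the exponent $1/(1+\gamma)$. For a convex space with $\gamma<2$, their entropy condition allows the loss to be avoided by least squares over all of $\Psi$. We assume only a bound on the $L_2(Q)$-entropy, and we show that the loss can then be unavoidable for all sieves and penalties.

Birgé and Massart (1993) and Kur, Rakhlin and Guntuboyina (2020) show that minimum contrast estimation over a whole class can be suboptimal when $\gamma>2$. Their models are correctly specified, and a sieve restores the optimal rate. Vaškevičius and Zhivotovskiy (2020) prove suboptimality of least squares over a Euclidean ball. Lecué (2007) and Juditsky, Rigollet and Tsybakov (2008) give lower bounds for penalized selection from a finite dictionary, where the remedy is to take convex combinations. Neither remedy works in our example.

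Bartl and Mendelson (2025) construct a chaining and tournament procedure for convex classes whose accuracy is governed by the $L_2$-geometry alone, under an $L_4$–$L_2$ norm equivalence. Mendelson and Zinn (2006) modify an empirical process by truncating its chaining increments. Section 5 adapts these ideas and serves as a benchmark. The positive result for $\gamma<1$ rests on the regular ellipsoids of Pisier (1989).

## 2 Assumptions and basic inequalities

We write $Pf=\int f\,dP$, $L(\psi)=L(\cdot,\psi)$ and $L^*(\psi)=L(\psi)-L(\psi_0)$. The upper bounds use the following assumptions.

**A1.** The loss is bounded, and $|L(O,\psi)-L(O,\psi')|\le4|\psi(X)-\psi'(X)|$ for all $[-1,1]$-valued $\psi,\psi'$.

**A2.** For each integer $j\ge0$ we are given a $2^{-j}$-net $\Psi_j\subset\Psi$ with $\log|\Psi_j|\le H_j\equiv A2^{\gamma j}$, where $A\ge1$.

**A3.** $\Psi$ is convex and $L(O,\psi)=(Y-\psi(X))^2$.

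Both squared error and absolute error satisfy A1. The positive constants $c,C$ depend only on $A$ and $\gamma$, and may change from line to line.

For a finite $\Phi\subset\Psi$ let $B_0(\Phi)\equiv\min_{\psi\in\Phi}d(\psi,\psi_0)$. Under A1 and A2 we have $B_0(\Psi_j)\le4\cdot2^{-j}$. Under A3, the projection inequality for convex sets and A1 give, for $\psi\in\Psi$,
$$\|\psi-\psi_0\|^2\le d(\psi,\psi_0),\qquad P_0L^*(\psi)^2\le16\|\psi-\psi_0\|^2.\tag{1}$$

If $|f|\le b$ and $P_0f^2\le v$, Bennett's bound states that, for $\lambda>0$,
$$\log Ee^{\lambda(P_0f-f(O))}\le v(e^{\lambda b}-1-\lambda b)/b^2.\tag{2}$$
The right side is at most $\lambda^2v$ when $\lambda b\le1$. For a class of at most $e^H$ such functions, Jensen's inequality gives, for every $x>0$,
$$E\max_f(P_0-P_n)f\le\frac{bH}{nx}+\frac{v(e^x-1-x)}{bx}.\tag{3}$$
The choice $x=\min\{1,b\sqrt{H/(nv)}\}$ yields
$$E\max_f(P_0-P_n)f\le2\sqrt{vH/n}+bH/n.\tag{4}$$

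Finally, we define chains. For $\psi\in\Psi_J$ let $\pi_J\psi=\psi$. Let $\pi_{j-1}\psi$ be the element of $\Psi_{j-1}$ nearest to $\pi_j\psi$, with ties broken in a fixed order. Then $\pi_j\psi$ determines all the coarser elements of the chain, and
$$\|\pi_j\psi-\pi_{j-1}\psi\|\le2^{1-j},\qquad\|\psi-\pi_j\psi\|\le2^{1-j}.$$

## 3 Finite sample lower bound for epsilon-net estimators

The following theorem covers arbitrary sieves in $\Psi$, since a sieve is a penalty with values $0$ and $\infty$. It also covers fits on training samples.

**Theorem 1 (Lower bound for all sieves and penalties).** Let $\gamma\ge1$. There exist a law $Q$, a convex set $\Psi$ of $[-1,1]$-valued functions with $\log N(\epsilon)\asymp\epsilon^{-\gamma}$ as $\epsilon\to0$, and constants $c>0$ and $n_0$, for which the following holds.

**Definitions.** If $\gamma>1$, let $r_n\equiv(n\log n)^{-1/(1+\gamma)}$ and $s_n\equiv nr_n$. If $\gamma=1$, let $r_n\equiv n^{-5/9}$ and $s_n\equiv n^{1/3}$.

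**Assumptions.** The loss is squared error or absolute error, $n\ge n_0$, and $K\le\exp(cs_n)$. For $k=1,\ldots,K$, fix a set $T_k\subset\{1,\ldots,n\}$ with $|T_k|\ge n/4$ and a function $\mathrm{pen}_k:\Psi\to[0,\infty]$ that is not identically infinite. These do not depend on the data. Let $\hat\psi_k\in\Psi$ minimize
$$\frac1{|T_k|}\sum_{i\in T_k}L(O_i,\psi)+\mathrm{pen}_k(\psi)$$
up to an error of at most $cr_n$.

**Finite Sample Result.** There is a $P_0\in\mathcal M(Q)$, with $\psi_0\in\Psi$, such that with probability at least $1-\exp(-cs_n)$,
$$d(\psi,\psi_0)\ge cr_n\quad\text{for every }\psi\in\mathrm{conv}\{\hat\psi_1,\ldots,\hat\psi_K\}.$$

Each vertex of our space is the sum of a small signal and a collection of narrow spikes. The risk depends mainly on the signal, while the empirical risk depends mainly on the spikes. To have small excess risk, a function must put almost all its weight on one vertex, so it cannot average the spikes away.

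### 3.1 The parameter space.

The space is built from levels $j\ge j_0$. Level $j$ has an amplitude $\epsilon_j$, an integer $m_j$, a probability $w_j$, and $\ell_j$ disjoint finite sets, which we call strata. If $\gamma>1$, fix $\tau\in(1,\min(\gamma,2))$ and an integer $\nu>(\gamma+1)\tau/(\tau-1)$. The parameters are as follows.

| | $\epsilon_j$ | $m_j$ | $w_j$ | $\ell_j$ | Sizes of the strata |
|---|---|---|---|---|---|
| $\gamma>1$ | $2^{-j}$ | $\lceil2^{\gamma j}/j\rceil$ | $1$ | $1$ | $2^{\nu j}$ |
| $\gamma=1$ | $2^{-5j}$ | $2^{3j}$ | $2^{20-6j}$ | $2^j$ | $2^l$ for $2^j<l\le2^{j+1}$ |

Take $j_0$ so large that, for all $j\ge j_0$ and all strata $S$ of level $j$,
$$\epsilon_j\le1/12,\qquad\ell_jw_j\le1,\qquad m_j/|S|\le\epsilon_j^2.\tag{5}$$

Let $\Theta_j\equiv\prod_SS^{m_j}$, where the product runs over the strata of level $j$. An element $\theta\in\Theta_j$ is a list of $t_j\equiv\ell_jm_j$ points. We write $v\in\theta$ if $v$ occurs in this list. In both cases $\log|\Theta_j|\asymp\epsilon_j^{-\gamma}$.

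Choose vectors $c_\theta\in\{-1,1\}^{D_j}$, $\theta\in\Theta_j$, with $D_j\le C\epsilon_j^{-\gamma}$, such that
$$\sum_uc_\theta(u)=0,\qquad\Big|D_j^{-1}\sum_uc_\theta(u)c_{\theta'}(u)\Big|\le\tfrac12\quad(\theta\ne\theta').$$
By Hoeffding's inequality, independent random sign vectors of length greater than $16\log|\Theta_j|$ have the second property with positive probability. Appending to each vector its negative gives the first property as well.

Let $X=(U_j,V_j)_{j\ge j_0}$, with all coordinates independent. The variable $U_j$ is uniform on $\{1,\ldots,D_j\}$. The variable $V_j$ falls in each stratum of level $j$ with probability $w_j$ and is uniform within the stratum. With the remaining probability it takes one additional value. This defines $Q$. The vertices are
$$\psi_\theta(X)\equiv\epsilon_jc_\theta(U_j)+\tfrac12I(V_j\in\theta),\qquad\theta\in\Theta_j,\ j\ge j_0,$$
and $\Psi$ is the set of their finite convex combinations. Its elements take values in $[-1/12,7/12]$. By (5), $\|\psi_\theta\|^2\le2\epsilon_j^2$.

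### 3.2 Covering numbers.

**Lemma 1.** We have $\log N(\delta)\asymp\delta^{-\gamma}$ as $\delta\to0$.

**Proof.** The vertices of level $j$ are $\epsilon_j$-separated, and the $\epsilon_j$ form a geometric sequence. This gives the lower bound.

For the upper bound we may use the covering numbers $\bar N$ with arbitrary centers. If the sets $E_i$ contain zero, then
$$\log\bar N\Big(\sum_i\delta_i,\sum_iE_i\Big)\le\sum_i\log\bar N(\delta_i,E_i).$$
Every $\psi\in\Psi$ is a sum of one signal part for each level and one spike part for each stratum. We cover these parts separately, with radii whose sum is at most $C\delta$, where $\delta\le1$.

The signal part of level $j$ lies in a ball of radius $\epsilon_j$ and dimension $D_j$. If $\epsilon_j\le\delta$, we use this single ball. Otherwise we use balls of radius $\delta^2/\epsilon_j$. The total entropy is at most
$$\sum_{j:\epsilon_j>\delta}D_j\log(3\epsilon_j^2/\delta^2)\le C\delta^{-\gamma}.$$

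For the spike parts we use the estimate of Schütt (1984). The entropy of the unit $\ell_1$-ball of $\mathbb R^M$ at Euclidean radius $x/\sqrt M$ is at most $CM\log(2/x)$ for $x\le1$, and at most $CMx^{-2}\log(2+x^2)$ for $x\ge1$. Hence it is at most $C_\beta Mx^{-\beta}$ for all $x>0$ and any $\beta\in(0,2)$.

On a stratum of level $j$ and size $M$, the spike part is a vector of $\ell_1$-norm at most $m_j$. Its $L_2(Q)$-norm is $\sqrt{w_j/M}$ times its Euclidean norm. The entropy of this part at radius $\delta'$ is therefore at most
$$C_\beta M\Big(\frac{m_j\sqrt{w_j}}{M\delta'}\Big)^\beta.\tag{6}$$

If $\gamma>1$, take $\delta'=2^{-j}\delta$ and $\beta=\tau$. Then (6) is at most $C2^{-j\{\nu(\tau-1)-(\gamma+1)\tau\}}\delta^{-\tau}$. The sum over $j$ is at most $C\delta^{-\gamma}$.

If $\gamma=1$, then $m_j\sqrt{w_j}=2^{10}$, and each size $M=2^l$ occurs at most once among all the levels. Put $x_l=2^l\delta$ and $\delta'=\delta\min(x_l,1/x_l)^{1/6}$. Take $\beta=1/2$ when $x_l\le1$ and $\beta=3/2$ otherwise. Then (6) is at most $C\delta^{-1}\min(x_l^{5/12},x_l^{-1/4})$. The sum over $l$ is at most $C/\delta$. $\square$

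### 3.3 The data generating distributions.

For $\theta\in\Theta_j$, let $P_\theta\in\mathcal M(Q)$ be defined by $Y=c_\theta(U_j)$. Put
$$a_\theta(\psi)\equiv\epsilon_j^{-1}E\{c_\theta(U_j)\psi(X)\},\qquad\Psi(\theta)\equiv\{\psi\in\Psi:a_\theta(\psi)>1-1/256\}.$$
The linear functional $a_\theta$ equals $1$ at $\psi_\theta$ and is at most $1/2$ at every other vertex. Write $\psi\in\Psi$ as $\lambda\psi_\theta+(1-\lambda)\psi'$, where $\psi'$ is a convex combination of the other vertices. Then
$$1-\lambda\le2\{1-a_\theta(\psi)\}.\tag{7}$$

**Lemma 2.** Under $P_\theta$, for either loss, $\psi_\theta$ minimizes the risk, and
$$d(\psi,\psi_\theta)\ge\epsilon_j\{1-a_\theta(\psi)\}\qquad(\psi\in\Psi).$$

**Proof.** The absolute error risk is $1-\epsilon_ja_\theta(\psi)$, which settles that case.

The squared error risk is $1-2\epsilon_ja_\theta(\psi)+\|\psi\|^2$. Signals are orthogonal to spikes and to the signals of other levels, and spikes are nonnegative. Hence $\langle\psi_\theta,\psi'\rangle\ge-\epsilon_j^2$, and
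$$\|\psi\|^2-\|\psi_\theta\|^2\ge2(1-\lambda)\langle\psi_\theta,\psi'-\psi_\theta\rangle\ge-6(1-\lambda)\epsilon_j^2.$$
By (7), the risk difference is at least $(2\epsilon_j-12\epsilon_j^2)\{1-a_\theta(\psi)\}$. Now use $\epsilon_j\le1/12$. $\square$

### 3.4 Proof of Theorem 1.

Let $j\ge j_0$ be the smallest level with
$$t_j\ge128n\epsilon_j.\tag{8}$$
We omit the subscript $j$ from now on. For large $n$ we have
$$\epsilon\asymp r_n,\qquad m\asymp s_n,\qquad nw\ge16m.\tag{9}$$
Indeed, if $\gamma>1$, minimality gives $2^{(1+\gamma)j}/j\asymp n$, so that $m=o(n)$. If $\gamma=1$, it gives $2^{9j-16}<n\le2^{9j-7}$.

Draw $\theta_0$ uniformly from $\Theta$, and then draw the data from $P_{\theta_0}$. Fix $k$, write $T=T_k$, and let
$$\Gamma(\psi)\equiv\sum_{i\in T}L(O_i,\psi)+|T|\,\mathrm{pen}_k(\psi).$$
If $c$ is small enough, (8) and (9) give $\Gamma(\hat\psi_k)\le\inf_\Psi\Gamma+t/8$. We will show that
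$$\Pr\{\hat\psi_k\in\Psi(\theta_0)\}\le(\ell+2)e^{-m/16}.\tag{10}$$

*Step 1: The sample contains an independent copy of $\theta_0$.* Let $X^-$ denote $X$ without its coordinate $U=U_j$. Every $c_\theta$ is balanced, so the law of $(Y,X^-)$ under $P_\theta$ does not depend on $\theta$. Thus $\theta_0$ is independent of $(Y_i,X_i^-)_{i\le n}$.

Write $V(i)$ for the value of $V=V_j$ in observation $i$. For each stratum $S$, take the first $m$ indices $i\in T$ with $Y_i=1$ and $V(i)\in S$. The number of available indices is binomial with mean $|T|w/2\ge2m$. By Chernoff's inequality, all the required indices exist except with probability at most $\ell e^{-m/4}$.

When they exist, let $\mathcal I$ be the set of these $t$ indices. Let $\omega\in\Theta$ be the list $(V(i))_{i\in\mathcal I}$, arranged by stratum and then by index. Condition on the following variables:

- all the outcomes $Y_i$;
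- all the coordinates of the $X_i$ at the other levels;
- the stratum, if any, to which each $V(i)$ belongs;
- the values $V(i)$ for $i\notin\mathcal I$.

Conditionally, $\omega$ and $\theta_0$ are independent and uniform on the product set $\Theta$.

*Step 2: The criterion near a vertex.* Let $\psi^-$ be the average of $\psi$ over the coordinate $U$. It is a function of $X^-$, and $|\psi-\psi^-|\le\epsilon$. Define
$$R(\psi)\equiv\sum_{i\in T\setminus\mathcal I}L(O_i,\psi^-)+|T|\,\mathrm{pen}_k(\psi),\qquad g(\theta)\equiv\inf_{\psi\in\Psi(\theta)}R(\psi).$$
The function $g:\Theta\to[0,\infty]$ is determined by the conditioning variables. It is measurable in them, since for fixed $\mathcal I$ it is an infimum of functions that are continuous in the product topology.

If $\psi\in\Psi(\theta)$, then (7) gives $|\psi^--\frac12I(V\in\theta)|\le1/128$. When $Y=1$, the prediction $0$ has loss $1$ and the prediction $1/2$ has loss $1-\kappa$. Here $\kappa=3/4$ for squared error and $\kappa=1/2$ for absolute error. Let $h(\theta)$ be the number of $i\in\mathcal I$ with $V(i)\in\theta$. By A1 and (8),
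$$|\Gamma(\psi)-R(\psi)-t+\kappa h(\theta)|\le4n\epsilon+4t/128\le t/16\qquad(\psi\in\Psi(\theta)).$$
Suppose that $\hat\psi_k\in\Psi(\theta_0)$. It follows that $g(\theta_0)<\infty$ and
$$g(\theta_0)-\kappa h(\theta_0)\le g(\theta)-\kappa h(\theta)+t/4\qquad\text{for all }\theta\in\Theta.\tag{11}$$

*Step 3: Concentration.* If $g\equiv\infty$, the event $\hat\psi_k\in\Psi(\theta_0)$ is impossible. Otherwise let $d_H$ be the Hamming distance on $\Theta$, and define
$$G(z)\equiv\min_{\theta\in\Theta}\{g(\theta)+\kappa d_H(\theta,z)\}.$$
Whatever the penalty, $G$ is finite, is $\kappa$-Lipschitz, and satisfies $G\le g$. Since $h(\theta)\ge t-d_H(\theta,\omega)$, inequality (11) implies
$$G(\omega)-G(\theta_0)\ge\kappa\{t-h(\theta_0)\}-t/4.$$
As $\kappa\ge1/2$, either $h(\theta_0)>t/4$ or $G(\omega)-G(\theta_0)\ge\kappa t/4$.

Given $\theta_0$ as well, $h(\theta_0)$ is a sum of $t$ independent Bernoulli variables with means at most $1/144$, by (5). Hoeffding's inequality bounds the probability of the first event by $e^{-t/16}$.

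The variable $G(\omega)-G(\theta_0)$ has conditional mean zero. It depends on $2t$ independent coordinates, each of which can change it by at most $\kappa$. McDiarmid's inequality bounds the probability of the second event by
$$\exp\{-2(\kappa t/4)^2/(2t\kappa^2)\}=e^{-t/16}.$$
Since $t\ge m$, this proves (10).

*Step 4: Conclusion.* Sum (10) over $k$. We have $m\asymp s_n$ and $\log(\ell+2)=o(m)$, so the sum is at most $e^{-cs_n}$ when $c$ is small and $n$ is large. This bound is an average over $\theta_0$, so it holds for some fixed $\theta\in\Theta$.

Under $P_0=P_\theta$, with probability at least $1-e^{-cs_n}$, we therefore have $a_\theta(\hat\psi_k)\le1-1/256$ for all $k$. By linearity, the same inequality holds for every convex combination of the $\hat\psi_k$. By Lemma 2, each such combination has excess risk at least $\epsilon/256\ge cr_n$. $\square$

## 4 Finite sample upper bounds for the epsilon-net estimator

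### 4.1 Quadratic loss function.

No example of the above kind exists for $\gamma<1$. In this range, convexity controls the estimation error on every finite sieve, however large.

**Theorem 2 (Entropy exponent below one).**

**Assumptions.** A2 and A3 hold with $0<\gamma<1$. The set $\Phi\subset\Psi$ is finite and does not depend on the data, and $\hat\psi$ minimizes $P_nL(\psi)$ over $\Phi$.

**Finite Sample Result.** For all $P_0\in\mathcal M(Q)$,
$$Ed(\hat\psi,\psi_0)\le2B_0(\Phi)+Cn^{-2/(2+\gamma)}.$$

**Asymptotic Implication.** Every finite $\epsilon$-net in $\Psi$ with $\epsilon\le n^{-2/(2+\gamma)}$ achieves the rate $n^{-2/(2+\gamma)}$.

We need two lemmas. The first is a standard localization argument, stated so that it also applies in Section 5.

**Lemma 3.** Assume A3, and let $\Phi\subset\Psi$ be finite. To each $\psi\in\Phi$ attach a nonrandom $[-1,1]$-valued function $\psi^\flat$ with $Q|\psi^\flat-\psi|\le\beta$, and a nonrandom $\pi\psi\in\Psi$ with $\|\pi\psi-\psi\|\le\delta$. Suppose that $\pi$ takes at most $e^H$ values. If $\hat\psi$ minimizes $P_nL(\psi^\flat)$ over $\psi\in\Phi$, then
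$$Ed(\hat\psi,\psi_0)\le2B_0(\Phi)+16\beta+\delta^2+128H/n+2EW,$$
where $W\equiv\max_{\psi\in\Phi}(P_0-P_n)\{L(\psi^\flat)-L(\pi\psi)\}$.

**Proof.** Let
$$Z\equiv\max_{f\in\pi\Phi}\{(P_0-P_n)L^*(f)-\tfrac14\|f-\psi_0\|^2\}.$$
By (1) and (2) with $\lambda=1/64$, we have $Ee^{nZ/64}\le e^H$. Thus $EZ\le64H/n$.

Let $\psi_*\in\Phi$ attain $B_0(\Phi)$. The definition of $\hat\psi$ gives
$$d(\hat\psi,\psi_0)\le4\beta+P_0L^*(\hat\psi^\flat)\le4\beta+P_nL^*(\psi_*^\flat)+W+Z+\tfrac14\|\pi\hat\psi-\psi_0\|^2.$$
By (1), the last term is at most $\delta^2/2+d(\hat\psi,\psi_0)/2$. Also $EP_nL^*(\psi_*^\flat)\le B_0(\Phi)+4\beta$. Take expectations and rearrange. $\square$

The second lemma uses the following theorem of Pisier (1989, Chapter 7).

> For every $\alpha>1/2$ there is a constant $C_\alpha$ with the following property. Every symmetric convex body $B\subset\mathbb R^q$ admits a centered ellipsoid $\mathcal E$ such that, for all $x\ge1$, $B$ is covered by at most $\exp(C_\alpha qx^{-1/\alpha})$ translates of $x\mathcal E$, and $\mathcal E$ is covered by at most $\exp(C_\alpha qx^{-1/\alpha})$ translates of $xB$.

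Let $\sigma_1,\ldots,\sigma_n$ be independent random signs, independent of the data.

**Lemma 4.** Let $\Psi$ be convex and satisfy A2 with $\gamma<1$. For every real $k\ge1$, every finite $\Phi\subset\Psi$ has a partition into at most $e^{Ck}$ cells of diameter at most $Ck^{-1/\gamma}$, such that each cell $\Phi'$ satisfies
$$E\max_{\psi,\psi'\in\Phi'}\Big|\sum_{i=1}^n\sigma_i(\psi-\psi')(X_i)\Big|\le C\sqrt n\,k^{1/2-1/\gamma}.$$

**Proof.** Since $\gamma<1$, we can choose $\alpha>1/2$ and $\eta>0$ with
$$\zeta\equiv1/\gamma-1/2-\alpha(1+\eta)>0.$$
The set $B\equiv\mathrm{conv}(\Phi-\Phi)$ is a symmetric convex body in its finite-dimensional span in $L_2(Q)$. By convexity, $B\subset\Psi-\Psi$. Hence, for every $u\ge1$, the set $B$ and each of its orthogonal projections can be covered by at most $e^{2Au}$ balls of radius $4u^{-1/\gamma}$.

*A halving step.* Consider a subspace of the span of $B$ of dimension $q\ge2$. Apply Pisier's theorem to the projection of $B$ onto this subspace. Let $e_1\ge\cdots\ge e_q$ be the lengths of the semiaxes of $\mathcal E$, and put $q'=\lfloor q/2\rfloor\ge q/3$.

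Taking $x=1$ shows that $\mathcal E$ is covered by at most $e^{Cq}$ balls of radius $4q^{-1/\gamma}$. Project onto the span of the first $q'$ axes and compare volumes. This gives
$$e_{q'}^{q'}\le e^{Cq}(4q^{-1/\gamma})^{q'},$$
so that $e_{q'}\le Cq^{-1/\gamma}$.

Let $F$ be the span of the remaining axes. The projection of $\mathcal E$ onto $F$ lies in a ball of radius $e_{q'}$. For $0<u\le q$, take $x=(q/u)^\alpha$. We find that the projection of $B$ onto $F$ is covered by at most $e^{Cu}$ balls of radius
$$C(q/u)^\alpha q^{-1/\gamma}.\tag{12}$$

*Iteration.* Start with the whole span of $B$. Repeat the halving step on the span of the first $q'$ axes for as long as the dimension exceeds $k$. We obtain an orthogonal decomposition $F_1\oplus\cdots\oplus F_r\oplus F_*$, where
$$\dim F_*\le k,\qquad\dim F_l\le q_l,\qquad q_l>k,\qquad q_{l+1}\le q_l/2.$$
On $F_l$ use (12) with $u_l=k(k/q_l)^\eta$, and call the resulting radius $\rho_l$. On $F_*$ use at most $e^{2Ak}$ balls of radius $\rho_*=4k^{-1/\gamma}$. Then $\sum_lu_l\le Ck$, and
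$$\rho_*\sqrt k+\sum_l\rho_l\sqrt{q_l}\le Ck^{1/2-1/\gamma}\Big\{1+\sum_l(k/q_l)^\zeta\Big\}\le Ck^{1/2-1/\gamma}.\tag{13}$$

*The partition.* Fix $\psi_1\in\Phi$. Assign each projection of $\psi-\psi_1$ to a ball that contains it, and partition $\Phi$ according to the list of assigned balls. There are at most $e^{Ck}$ cells.

The difference of two elements of a cell has components of norm at most $2\rho_l$ in $F_l$ and at most $2\rho_*$ in $F_*$. Since $q_l>k$, the diameter bound follows from (13). For any finite-dimensional subspace $F$, expansion in an orthonormal basis and the Cauchy–Schwarz inequality give
$$E\sup_{f\in F,\ \|f\|\le\rho}\Big|\sum_i\sigma_if(X_i)\Big|\le\rho\sqrt{n\dim F}.$$
As $\Phi$ is finite, the orthogonal decompositions of all its differences hold almost surely at the sample points. Summing over the subspaces and using (13) completes the proof. $\square$

**Proof of Theorem 2.** Apply Lemma 4 with $k=n^{\gamma/(2+\gamma)}$, and let $\pi\psi$ be a fixed representative of the cell of $\psi$. We use Lemma 3 with $\psi^\flat=\psi$, $\beta=0$, $\delta=Ck^{-1/\gamma}$ and $H=Ck$. For a cell $\Phi'$, let
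$$W'\equiv\max_{\psi\in\Phi'}|(P_0-P_n)\{L(\psi)-L(\pi\psi)\}|.$$
The function $\pi\psi$ is the same throughout the cell. Symmetrization, the contraction inequality and Lemma 4 therefore give $EW'\le Ck^{1/2-1/\gamma}/\sqrt n$.

The functions in this maximum are bounded by $8$ and have second moment at most $16\delta^2$. By Talagrand's inequality (Bousquet, 2002),
$$\Pr\{W'>2EW'+C\delta\sqrt{x/n}+Cx/n\}\le e^{-x}\qquad(x>0).$$
A union bound over the cells and integration of the tail give
$$EW\le C\{k^{1/2-1/\gamma}/\sqrt n+\delta\sqrt{k/n}+k/n\}\le Cn^{-2/(2+\gamma)}.$$
The terms $\delta^2$ and $H/n$ are of the same order. $\square$

### 4.2 General loss function.

For $\gamma>1$, the lower bound of Theorem 1 is attained by a plain $\epsilon$-net estimator. Convexity is not needed.

**Theorem 3 (Entropy exponent above one).**

**Assumptions.** A1 and A2 hold with $\gamma>1$, and $n\ge2$.

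**Definitions.** Let $r_n=(n\log n)^{-1/(1+\gamma)}$ and $J=\lceil\log_2(1/r_n)\rceil$. Let $\hat\psi$ minimize $P_nL(\psi)$ over $\Psi_J$.

**Finite Sample Result.** For all $P_0\in\mathcal M(Q)$, we have $Ed(\hat\psi,\psi_0)\le Cr_n$.

**Proof.** We may assume that $n$ is large. Comparison with the best element of the net gives
$$Ed(\hat\psi,\psi_0)\le4r_n+E\max_{\psi\in\Psi_J}(P_0-P_n)L^*(\psi).$$
Let $J_0$ be the largest integer with $2^{\gamma J_0}\le nr_n=r_n^{-\gamma}/\log n$. Then $J_0<J$ and $2^{-J_0}\le Cr_n(\log n)^{1/\gamma}$. Decompose
$$L^*(\psi)=L^*(\pi_0\psi)+\sum_{j=1}^{J_0}\{L(\pi_j\psi)-L(\pi_{j-1}\psi)\}+\{L(\psi)-L(\pi_{J_0}\psi)\}.$$

By (4), all terms but the last contribute at most
$$C\sum_{j=0}^{J_0}\Big(2^{-j}\sqrt{H_j/n}+H_j/n\Big)\le C(\log n)\big(n^{-1/2}+2^{-J_0}\sqrt{r_n}\big)+Cr_n\le Cr_n.$$
Here we used that $2^{-j}\sqrt{H_j}$ is monotone in $j$ and that $\gamma>1$.

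For the last term apply (3) with $b=8$, $v=Cr_n^2(\log n)^{2/\gamma}$, $H=H_J\le Cnr_n\log n$, and $x=\frac12\log(1/r_n)$. Its contribution is at most $Cr_n+Cr_n^{3/2}(\log n)^{2/\gamma}\le Cr_n$. $\square$

## 5 Finite sample result for a clipped epsilon-net estimator

We now show that the slow rate in Theorem 1 is due to the method of estimation. Following the idea of Mendelson and Zinn (2006), we truncate the increments of the chains. The estimator still takes its values in $\Psi$, but its criterion evaluates the loss at functions that may lie outside $\Psi$.

**Theorem 4 (Clipped net).**

**Assumptions.** A2 and A3 hold with $\gamma>0$, and $n\ge2$.

**Definitions.** Let $r_n^*\equiv\max(n^{-2/(2+\gamma)},n^{-1/\gamma})$, and put
$$J=\lceil\log_2(1/r_n^*)\rceil,\qquad J_0=\Big\lfloor\frac{\log_2n}{2+\gamma}\Big\rfloor,\qquad b_j=2^{-j}\sqrt{n/H_j}.$$
Write $[z]_b\equiv\max(-b,\min(z,b))$. For $\psi\in\Psi_J$ define
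$$\psi^\flat\equiv\Big[\pi_{J_0}\psi+\sum_{j=J_0+1}^J[\pi_j\psi-\pi_{j-1}\psi]_{b_j}\Big]_1.$$
Let $\hat\psi$ minimize $P_nL(\psi^\flat)$ over $\psi\in\Psi_J$.

**Finite Sample Result.** For all $P_0\in\mathcal M(Q)$, we have $Ed(\hat\psi,\psi_0)\le Cr_n^*$ if $\gamma\ne2$, and $Ed(\hat\psi,\psi_0)\le Cr_n^*\log n$ if $\gamma=2$.

**Proof.** Let $\beta\equiv\sum_{j=J_0+1}^J2^{-j}\sqrt{H_j/n}$. Since $|z-[z]_b|\le z^2/(4b)$, we have $Q|\psi^\flat-\psi|\le\beta$. We apply Lemma 3 with $\pi=\pi_{J_0}$ and $\delta=2^{1-J_0}$.

Let $\psi^{(j)}$ be defined as $\psi^\flat$, but with the sum stopped at $j$. Thus $\psi^{(J_0)}=\pi_{J_0}\psi$ and $\psi^{(J)}=\psi^\flat$. The function $L(\psi^{(j)})-L(\psi^{(j-1)})$ is determined by $\pi_j\psi$. It is bounded by $4b_j$ and has second moment at most $64\cdot4^{-j}$. Summing (4) over $j$ gives $EW\le20\beta$. Therefore
$$Ed(\hat\psi,\psi_0)\le C(2^{-J}+4^{-J_0}+H_{J_0}/n+\beta).$$
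The first three terms are at most $Cr_n^*$. The geometric sum $\beta$ is of the order of its first term if $\gamma<2$, and of its last term if $\gamma>2$. In both cases $\beta\le Cr_n^*$. If $\gamma=2$, then $\beta\le Cn^{-1/2}\log n$. $\square$

For $1\le\gamma<2$, this is the minimax rate on the space of Theorem 1. To see this, let $Y\in\{-1,1\}$ have conditional mean $\psi_\theta(X)$, $\theta\in\Theta_j$. The excess risk is then $\|\psi-\psi_\theta\|^2$. These regression functions are $\epsilon_j$-separated, and the Kullback–Leibler divergences between the laws of the samples are at most $Cn\epsilon_j^2$. Also $\log|\Theta_j|\ge c\epsilon_j^{-\gamma}$. Fano's inequality, with $\epsilon_j$ a small multiple of $n^{-1/(2+\gamma)}$, gives the lower bound $cn^{-2/(2+\gamma)}$ for every estimator.

## 6 Asymptotic implications for the cross-validated epsilon-net estimator

### 6.1 Rates of convergence.

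Assume A2 and A3. Take as candidates the empirical risk minimizers over $\Psi_j$, $0\le j\le\lceil\log_2n\rceil$. Select among them by $V$-fold cross-validation, with $V\ge2$ fixed and folds of equal size.

By (1), Theorem 7 of van der Laan and Dudoit (2003) applies without a nuisance parameter. It concerns the excess risk of the selected training-sample fits, averaged over the folds. It bounds the expectation of this quantity by a constant times the expected excess risk of the best candidate, plus $O((1+\log K)/n)$, where $K$ is the number of candidates. Combined with our Theorems 2 and 3, and with their Theorem 5 when $\gamma=1$, this gives the rates
$$n^{-2/(2+\gamma)}\quad(\gamma<1),\qquad n^{-1/2}\quad(\gamma=1),\qquad(n\log n)^{-1/(1+\gamma)}\quad(\gamma>1),$$
uniformly over $\mathcal M(Q)$.

Conversely, consider their adaptive estimator on the space of Theorem 1. Allow any subspaces of $\Psi$ and any nets in these subspaces, with at most $\exp(cs_n)/(V+1)$ nets in total. Theorem 1 applies simultaneously to all the training-sample fits and all the full-sample fits. Hence the worst-case excess risk is at least of order $r_n$, whether one refits the selected candidate, averages over the folds, or lets an oracle choose a convex combination. For $\gamma>1$, the plain dyadic nets therefore already achieve the best worst-case rate available to this family of estimators.

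### 6.2 Scope of the lower bound.

The distribution in Theorem 1 depends on $n$ and on the estimators, so the result is a worst-case statement. Its regression function lies outside $\Psi$. The result is consistent with the finite sample theorems of van der Laan and Dudoit, and with their rate in correctly specified models. It does not cover sieves or penalties constructed from the data.

At $\gamma=1$ we have shown that the rate $n^{-2/3}$ cannot be achieved in general. The exact worst-case rate, which lies between $n^{-5/9}$ and $n^{-1/2}$, remains open.
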